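# On recovering the law of a curve with Gaussian noise from the law of its local time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occupation measure of a curve, or its local time, records which values are taken and for how long, but not when. Let $X=\mu+e$ on $[0,1]$, where $\mu$ is continuous and $e$ is a continuous centred stationary Gaussian process whose correlation decreases strictly near the origin and does not return to one. We prove that, within this model, the law of the occupation measure determines the covariance, and determines $\mu$ up to time reversal. The mean may be replaced by an independent bounded random element of an unknown finite-dimensional space of Lipschitz functions, whose law is then determined up to random reversal. The results extend to two classes of non-stationary noises. For general continuous Gaussian processes, identifiability fails even up to rearrangement of time. For the identifiable models we obtain a consistent rule for classifying batches of curves from their sorted values.

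*AMS subject classifications:* 60G15, 60J55, 62H30

*Keywords:* Functional data, Local time, Identifiability

## 1. Introduction

A functional observation consists of values and of the times at which they are taken. Most methods use both, including the optimal classifiers for Gaussian populations [5]. The occupation measure keeps only the values. For a densely recorded curve it amounts to sorting the data and discarding the time stamps.

This summary is particularly useful for irregular curves. Castellana and Leadbetter [6] showed that irregularity allows the marginal density to be estimated at a parametric rate. Llop, Forzani and Fraiman [13] considered independent trajectories from the model

$$X(t)=\mu(t)+e(t),\qquad t\in T, \tag{1}$$

with first-order stationary noise. They built density estimators from occupation measures and used them for supervised classification. Their procedures target one-dimensional marginal distributions.

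The problem we study is how much of a population its local times can see. The expected occupation measure is only the time average of the marginals. We ask what is determined by the whole *law* of the occupation measure.

Several related results suggest that little should survive. A Brownian path cannot be recovered from its local time; see Warren and Yor [18] and Aldous [1]. In regression with i.i.d. errors and unmatched responses, only the distribution of the values of the regression function can be identified, so monotonicity is imposed (Rigollet and Weed [16], Balabdaoui et al. [2]).

There are positive results in finite dimension. On a finite time grid, a randomly permuted Gaussian vector is a finite Gaussian mixture, so its parameters are identifiable up to a permutation (Yakowitz and Spragins [19]). The occupation measure of a centred Gaussian process is also a one-dimensional projection, in an unobserved random direction, of a measure on a Hilbert space. Uniqueness for tomography with unknown angles was studied by Basu and Bresler [3] and Panaretos [15], for projections that lose only one dimension. To our knowledge, no identification theorem for the mean and covariance in (1) is available in continuous time.

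In this paper we prove one. Suppose that $e$ is stationary and Gaussian, with a correlation that decreases strictly near the origin and does not return to one. Then the law of the occupation measure determines the whole covariance, and determines an arbitrary continuous mean up to time reversal. In this sense the noise acts as a clock. The result does not follow from the finite-grid case by passing to a limit, since the continuous analogue of "identifiable up to a permutation" is false (see Section 2).

In Section 3 the mean is replaced by a bounded random signal of finite rank with Lipschitz paths and an otherwise arbitrary distribution. In Section 4 we apply the results to classification, and Section 5 contains examples. The proofs are collected in the Appendix.

## 2. Identifying Gaussian populations

### 2.1. Preliminaries

Let $T=[0,1]$. The occupation measure of a continuous process $X$ is

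$$\lambda_X(A)=\int_T \mathbb I_A(X(t))\,dt,\qquad A\in\mathcal B(\mathbb R).$$

Its density, when there is one, is the local time [4,9]. Some stationary Gaussian processes have no local time [12], so we work with $\lambda_X$. We call the law of this random measure the *occupation law* of $X$. When the local time exists, its law carries the same information.

Write $\check x(t)=x(1-t)$. Clearly $\lambda_{\check X}=\lambda_X$. If $e$ is centred, stationary and Gaussian, then $\check e$ has the law of $e$, so $\mu+e$ and $\check\mu+e$ have the same occupation law.

### 2.2. General assumptions

**H1** The process $e$ is centred and Gaussian, with continuous paths and covariance $K$.

**H2** For each $a\in[0,1)$, we have $K(a,t)<K(a,a)$ for all $t\in(a,1]$, and $K(a,\cdot)$ is strictly decreasing on some interval $[a,a+\delta_a]$ with $\delta_a>0$.

**H3** One of the following holds, for some constants $c,C>0$ and all $t\in T$.

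- (a) The noise is stationary: $K(s,t)=r(s-t)$.
- (b) The variance $K(t,t)$ is constant, and $\int_T K(t,s)\,ds\ge \int_T K(0,s)\,ds+ct$.
- (c) The variance satisfies $ct\le K(0,0)-K(t,t)\le Ct$.

In cases (b) and (c) we also require $\int_T|K(t,s)-K(0,s)|\,ds\le Ct$.

**Remark 1.** In case (a), H2 says that $r(t)<r(0)$ on $(0,1]$ and that $r$ decreases strictly on some interval $[0,\delta]$. Away from the origin, $r$ may oscillate, change sign or vanish. We assume no differentiability, spectral density or local nondeterminism. Case (b) concerns noises that are only first-order stationary, as in [13]. Case (c) includes fractional Brownian motion run backwards.

### 2.3. Identifiability and a counterexample

**Theorem 1 (Identifiability).** *Let $\mu,\tilde\mu$ be continuous. Let $e,\tilde e$ satisfy* H1, H2 *and the same case of* H3*, with covariances $K,\tilde K$. Then $\mu+e$ and $\tilde\mu+\tilde e$ have the same occupation law if and only if $K=\tilde K$ and*

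- *$\tilde\mu=\mu$ or $\tilde\mu=\check\mu$, in case* (a);
- *$\tilde\mu=\mu$, in cases* (b) *and* (c).

One might expect every Gaussian process to be determined by its occupation law up to a measure-preserving change of time. This is not so.

**Theorem 2.** *There are continuous centred Gaussian processes $e,\tilde e$ on $T$, of unit variance and admitting local times, with the following two properties. They have the same occupation law, and there are no measure-preserving maps $\psi,\tilde\psi:T\to T$ such that*

$$K(\psi(s),\psi(t))=\tilde K(\tilde\psi(s),\tilde\psi(t))\quad\text{for almost all }(s,t).$$

**Remark 2 (The method).** To prove Theor 1 we weight the curves by functionals of $\lambda_X$ that force a high peak at an end of $T$. The logarithmic cost of the peak is governed by a nonlinear integral equation with a source at $t=0$. Just after the peak the solution is monotone, so each level corresponds to a single time. Weights depending only on the level can therefore imitate sources at those times. A polynomial continuation then moves the source forward until it has crossed $T$.

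The first step is a form of Laplace's method for Gaussian integrals [8]. The use of higher-order linearizations is inspired by inverse problems for nonlinear equations [11].

## 3. Identifying non-Gaussian populations

We now consider $X=Y+e$, where the signal $Y$ is random.

**H4** The signal $Y$ is independent of $e$ and takes values in a bounded subset of a finite-dimensional space of Lipschitz functions.

Thus $Y=\sum_{j\le d}\xi_j\phi_j$. The rank $d$, the functions $\phi_j$ and the joint law of the bounded scores $\xi_j$ are all unknown.

In case (a), let $Y^\circ$ equal $Y$ or $\check Y$ according to an independent fair coin. In cases (b) and (c), let $Y^\circ=Y$.

**Theorem 3 (Random signals).** *Let $(Y,e)$ and $(\tilde Y,\tilde e)$ satisfy* H1, H2, H4 *and the same case of* H3*. Then $Y+e$ and $\tilde Y+\tilde e$ have the same occupation law if and only if $K=\tilde K$ and $Y^\circ,\tilde Y^\circ$ have the same law.*

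**Remark 3.** Without noise the conclusion is false, because all rearrangements of a signal have the same occupation measure. Any positive multiple of a noise satisfying H1–H3 restores identifiability. Some restriction on the tails of $Y$ is needed, since a Gaussian random constant can be moved between $Y$ and $e$.

## 4. A classification rule for data without time stamps

Consider $m$ populations $X^j=Y^j+e^j$ satisfying H1, H2 and a common case of H3. Suppose that either every $Y^j$ is a continuous deterministic function, or every $Y^j$ satisfies H4.

We have $n$ training curves from each population and a new batch of $n_0$ curves from one of them. All the curves are independent. For each curve we see only the sorted list of the values $X(i/q)$, $1\le i\le q$, which we regard as an increasing step function in $L^2(T)$.

### 4.1. The rule

For probability measures $P,Q$ on $L^2(T)$ with finite first moments, the energy distance [17] is

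$$D(P,Q)=2E\|U-W\|-E\|U-U'\|-E\|W-W'\|,$$

where $U,U'\sim P$ and $W,W'\sim Q$ are independent. Let $\hat P_j$ be the empirical law of the sorted training curves of class $j$, and $\hat P_0$ that of the batch. We assign the batch to a class that minimizes $D(\hat P_j,\hat P_0)$.

**Theorem 4 (Consistency).** *In this setting, suppose that the pairs $(K^j,\ \text{law of }(Y^j)^\circ)$ are distinct. Then the probability of misclassification tends to zero as $\min(n,n_0,q)\to\infty$. If two of the pairs coincide, no rule based on occupation measures distinguishes the corresponding populations.*

**Remark 4.** The rule in [13] compares marginal densities at each time. The present rule uses no time stamps, and it also separates populations with identical marginals. For a single new curve and two equally likely populations with distinct pairs, Theorems 1 and 3 show that the Bayes error based on $\lambda_X$ is less than $1/2$. We do not claim that it equals the Bayes error based on the whole curve.

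## 5. Some examples

**Example 1.** Assumptions H1, H2 and H3(a) hold for $r(t)=\exp(-|t/\theta|^\alpha)$ with $0<\alpha\le2$, for the Matérn and triangular covariances, and for $e^{-\theta|t|}\cos\omega t$ with $\theta>0$. They hold for every continuous, mean-square differentiable, centred stationary Gaussian process with $r(t)<r(0)$ on $(0,1]$, since then $r\in C^2$ and $r''(0)<0$.

The condition $r(t)<r(0)$ cannot be omitted. With $\mu=0$, the covariances $\cos2\pi t$ and $\cos4\pi t$ give the same occupation law.

**Example 2.** The first example in [13] is $w(t)/\sqrt t$, where $w$ is a Wiener process. On $[\epsilon,1]$ its covariance is Lipschitz and equals $\sqrt{s/t}$ for $s\le t$. The function

$$M(t)=\int_\epsilon^1K(t,s)\,ds=2\sqrt t-\tfrac43t-\tfrac23\epsilon^{3/2}t^{-1/2}$$

is concave, and $M(1)-M(\epsilon)=\frac23(1-\sqrt\epsilon)^3>0$. Hence H1, H2 and H3(b) hold after an affine change of time.

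**Example 3.** Let $B_H$ be a fractional Brownian motion and $e(t)=B_H(1-t)$. Then

$$2K(s,t)=(1-s)^{2H}+(1-t)^{2H}-|s-t|^{2H},$$

and H1, H2 and H3(c) hold for all $H\in(0,1)$. So the occupation law of $\mu+B_H$ determines $H$ and the continuous function $\mu$.

## 6. Conclusions

Under H1–H3, the occupation law identifies a Gaussian population up to time reversal. Under H4 it also identifies the law of a random signal, up to random reversal.

These results are qualitative. The proofs use the far tails of the occupation law and give no rates of estimation. We do not know whether local monotonicity can be removed for stationary noise, or whether Theorem 3 holds for bounded signals of infinite rank.

## Appendix

Integrals without limits are over $T$ with respect to Lebesgue measure. For a measure $\ell$ on $T$, write $\ell(x)=\int x\,d\ell$ and $K\ell=\int K(\cdot,s)\,\ell(ds)$. Put $K_t=K(t,\cdot)$. The positive constants $c,C$ may change from line to line.

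Let $X=Y+e$, with $Y$ bounded, continuous and independent of $e$. By H3 the variance is maximal at $0$, so

$$N^{-2}\log E\int e^{NX}\longrightarrow K(0,0)/2 .$$

Thus the occupation law determines $K(0,0)$, which is positive by H2. After a common rescaling we assume that $K(0,0)=\tilde K(0,0)=1$. Then $|K|,|\tilde K|\le1$.

Let $\mathcal V$ be the space of bounded holomorphic functions on the strip $|\operatorname{Im}x|<2$, with the supremum norm, and let $\mathcal B=\{V:\|V\|<1/10\}$. For $V\in\mathcal B$ and $|\operatorname{Im}x|\le1$ we have $|V'(x)|\le1/10$ and $|V''(x)|\le1/5$.

Call $V$ *real* if it is real on $\mathbb R$. Every element of $\mathcal V$ has the form $V_1+iV_2$ with $V_1,V_2$ real. Hence a holomorphic function on $\mathcal B$ vanishes identically if it vanishes at all real points near some real point.

The quantity

$$Z_N(V)=E\Big[\int e^{NX}\cdot\exp\Big(N^2\int V(X/N)\Big)\Big]$$

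depends only on the occupation law. Put $\tau=1/2$ in case (a) and $\tau=1$ otherwise, and define

$$I_N(V,\mu)=\int_0^\tau E\exp\Big\{N(\mu+e)(t)+N^2\int V\big((\mu+e)/N\big)\Big\}\,dt .$$

Using time reversal in case (a), we obtain

$$Z_N(V)=\tau^{-1}E\,I_N(V,Y^\circ). \tag{A.1}$$

For $t\in T$ and $V\in\mathcal B$, consider the equations

$$u=K\ell,\qquad \ell=\delta_t+V'(u(s))\,ds. \tag{A.2}$$

The associated map of $u$ is a contraction, with constant $1/5$, on $\{u:\|u-K_t\|_\infty\le1/10\}$. The solution $(u_{t,V},\ell_{t,V})$ is therefore continuous in $(t,V)$, holomorphic in $V$, and real for real $V$. Set

$$S_t(V)=u(t)+\int V(u)-\tfrac12\ell(u)=\tfrac12u(t)+\int\big(V(u)-\tfrac12uV'(u)\big). \tag{A.3}$$

When we differentiate the first expression in a direction $g\in\mathcal V$, the terms containing the derivative of $\ell$ cancel by the symmetry of $K$. Hence

$$DS_t(V)g=\int g(u_{t,V}). \tag{A.4}$$

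**Lemma 5.** *Let $V\in\mathcal B$, and let $\mu$ be a complex continuous function with $\|\mu\|_\infty<N/2$. Then*

$$I_N(V,\mu)=\int_0^\tau \exp\{N^2S_t(V)+N\ell_{t,V}(\mu)\}\,A_N(t,V,\mu)\,dt, \tag{A.5}$$

*where $A_N$ is holomorphic in $\mu$ and has the following properties.*

1. *We have $|A_N|\le C$, and $A_N\ge c$ for real $V$ and $\mu$. The constants depend only on a bound for $\|\mu\|_\infty$.*
2. *If $N\to\infty$, $t\to0$ and $V\to\bar V\in\mathcal B$, then $A_N(t,V,\mu)\to A(\mu)$, where $A$ depends on $\bar V$ and is an entire function without zeros.*

**Proof.** Put $\xi=\mu+e$ and $(u,\ell)=(u_{t,V},\ell_{t,V})$. For real $V$ and $\mu$, apply the Cameron–Martin formula

$$EG(e)=E\big[G(e+Nu)\exp\{-N\ell(e)-N^2\ell(u)/2\}\big].$$

The terms linear in $\xi$ cancel by (A.2). Taylor's formula then gives (A.5) with

$$A_N=E\exp\Big\{\int\int_0^1(1-\theta)\,V''(u+\theta\xi/N)\,\xi^2\,d\theta\Big\}.$$

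For complex $V$ and $\mu$ as well, the exponent has modulus at most $(\|\mu\|_\infty^2+\int e^2)/5$. Jensen's inequality gives $E\exp(\kappa\int e^2)\le(1-2\kappa)^{-1/2}$ for $0\le\kappa<1/2$. Both sides of (A.5) are therefore holomorphic in $(V,\mu)$, and the identity extends to complex arguments. The same bound gives the upper estimate in 1, and Jensen's inequality gives the lower one.

By dominated convergence, the limit in 2 is

$$A(\mu)=E\exp\Big\{\tfrac12\int\beta(\mu+e)^2\Big\},\qquad \beta=\bar V''(u_{0,\bar V}),\quad\|\beta\|_\infty\le1/5 .$$

Let $v$ solve $v=K(\beta(\mu+v)\,ds)$. A Cameron–Martin shift by $v$, followed by analytic continuation in $(\beta,\mu)$, yields

$$A(\mu)=A(0)\exp\Big\{\tfrac12\int\beta\mu(\mu+v)\Big\}.$$

Finally, $|A(0)-1|\le(4/5)^{-1/2}-1<1$. □

The next lemma places the dominant part of (A.5) at $t=0$. Put $\Delta_t(V)=(S_t(V)-S_0(V))/t$.

**Lemma 6.** *For each Lipschitz function $\phi$,*

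$$|\ell_{t,V}(\phi)-\ell_{0,V}(\phi)|\le C_\phi t,\qquad V\in\mathcal B. \tag{A.6}$$

*There is an open ball $\mathcal U\subset\mathcal B$ with real centre such that, for $V\in\mathcal U$, $0<t\le\tau$ and $N\ge1$,*

$$|\Delta_t(V)|\le C,\qquad \operatorname{Re}\Delta_t(V)\le-c,\qquad \Big|N^2\int_0^\tau e^{N^2t\Delta_t(V)}\,dt\Big|\ge c. \tag{A.7}$$

*The same ball can be used for two noises satisfying the same case of* H3.

**Proof.** We first prove (A.6) and the bound $|\Delta_t|\le C$ on all of $\mathcal B$. We omit the index $V$.

In cases (b) and (c), (A.2) gives

$$\|u_t-u_0\|_{L^1}\le\|K_t-K_0\|_{L^1}+\tfrac15\|u_t-u_0\|_{L^1},$$

so $\|u_t-u_0\|_{L^1}\le Ct$. Since $u_t(t)=K(t,t)+\int K_tV'(u_t)$, we also have $|u_t(t)-u_0(0)|\le Ct$. Both bounds now follow from (A.2) and (A.3).

In case (a), extend $r$ to an even continuous function on $\mathbb R$ bounded by 1, and extend $u_t$ to $\mathbb R$ by (A.2). The function $w_t=u_t(\cdot+t)$ satisfies

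$$w_t=r+\int_{-t}^{1-t}r(\cdot-s)\,V'(w_t(s))\,ds .$$

Subtracting the equation for $w_0$ gives $\|w_t-w_0\|_\infty\le Ct$. Both bounds follow after the same change of variable in (A.3) and in $\ell_t(\phi)$.

By Cauchy's estimates, the first two derivatives of $\Delta_t$ are bounded on $\frac12\mathcal B$, uniformly in $t$. We next find a real $V_*\in\frac12\mathcal B$ with $\sup_{0<t\le\tau}\Delta_t(V_*)<0$.

In case (c), take $V_*=0$, since $\Delta_t(0)=(K(t,t)-1)/(2t)$.

In the other cases $\Delta_t(0)=0$. By (A.4), we can take $V_*=\epsilon V_0$ with small $\epsilon>0$, provided that $V_0\in\mathcal V$ is real and

$$\int V_0(K_t)-\int V_0(K_0)\le-ct,\qquad 0\le t\le\tau. \tag{A.8}$$

In case (b), $V_0(x)=-\sin(\omega x)/\omega$ works for small $\omega$, because $V_0'$ is then uniformly close to $-1$ on $[-1,1]$.

In case (a), the left side of (A.8) equals

$$\int_0^t\big[V_0(r(s))-V_0(r(1-s))\big]\,ds .$$

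By H2, both correlations are bounded on $[1/2,1]$ by some $r_*\in(0,1)$. Choose a continuous $v\le0$ with $v=0$ on $[-1,r_*]$ and $v(1)=-1$. Then (A.8) holds for $v$. It remains true, with a smaller constant, for a trigonometric polynomial $V_0$ sufficiently close to $v$ on $[-1,1]$.

In each case the choice works for both noises. Given $\eta>0$, on a small enough ball around $V_*$ we have $|\Delta_t(V)-\Delta_t(V_*)|\le\eta$ for all $t$. For small $\eta$ this gives the second bound in (A.7).

At $V_*$, the last expression in (A.7) is at least $\int_0^{1/2}e^{-Cs}ds$. Replacing $V_*$ by $V$ changes it by at most $\int_0^\infty e^{-cs}(e^{\eta s}-1)\,ds$, which tends to zero with $\eta$. □

We now extract information from the solutions of (A.2) at $t=0$. Fix $k\ge1$ and $n\ge0$. We compute with polynomials in $z=(z_1,\dots,z_k)$, discarding terms of degree greater than $n$.

A *probe of order $n$ and level $b$* is a pair

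$$V=\sum_{1\le|\alpha|\le n}z^\alpha V_\alpha,\qquad \sigma=\sum_{0\le|\alpha|\le n}z^\alpha\sigma_\alpha ,$$

where the $V_\alpha\in C^\infty(\mathbb R)$ are real and the $\sigma_\alpha$ are finite signed measures on $[0,b]$. Its *response* is the solution $(u,\ell)$ of

$$u=K\ell,\qquad\ell=\sigma+V'(u)\,ds. \tag{A.9}$$

Here a smooth function of $u$ is expanded by Taylor's formula around the constant term $K\sigma_0$. Since $V$ has no constant term, (A.9) determines each coefficient from the probe and the coefficients of lower degree. So the response exists and is unique. We write $(\tilde u,\tilde\ell)$ for the response with $\tilde K$ in place of $K$.

A probe is *reduced at $a$* if $\sigma_0=\delta_a$ and all the other $\sigma_\alpha$ are carried by $[0,a)$.

We shall consider two identities for probes of level $b$. The first is

$$u=\tilde u\ \text{ on }[0,b],\qquad \int g(u)=\int g(\tilde u)\ \text{ for all } g\in C^\infty(\mathbb R). \tag{A.10}$$

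The second, for given continuous $\phi_1,\dots,\phi_d$ and $k\ge d$, is

$$\det\big[\partial\ell(\phi_i)/\partial z_j\big]_{i,j\le d}=0\quad\text{through degree }n-1. \tag{A.11}$$

The recursion (A.9) has three consequences.

**(F1)** Along a sequence of probes, suppose that the $V_\alpha$ converge locally uniformly with all derivatives and that the $\sigma_\alpha$ converge weakly. Then the coefficients of $u$ converge uniformly and those of $\ell$ converge weakly, because $K$ turns weakly convergent sequences into uniformly convergent ones. In particular, if either identity holds for all probes of levels $b_j\uparrow b$, it holds for all probes of level $b$.

**(F2)** Suppose that a probe is reduced at $0$, so that $\sigma=\delta_0$, and that its $V_\alpha$ are trigonometric polynomials. Then its response is the Taylor polynomial at $z=0$ of $(u_{0,V(z)},\ell_{0,V(z)})$. Trigonometric polynomials with arbitrary real frequencies are dense in $C^\infty(\mathbb R)$.

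**(F3)** Let $a\le b$. Suppose that either identity holds, for all admissible $k$ and $n$, for the probes of level $b$ with $\sigma_0=\delta_a$. Then it holds for all probes of level $b$.

To verify (F3), we may assume by (F1) that the $V_\alpha$ and $g$ are polynomials. Replace $\sigma_0$ by $\delta_a+y(\sigma_0-\delta_a)$. Each coefficient of the difference of the two sides of the identity is then a polynomial in $y$. Treating $y$ as an extra formal variable, and raising the order, shows that all its coefficients vanish. Now set $y=1$.

By H2, for each $a<1$ and every $b>a$ sufficiently close to $a$, the function $h=K_a$ satisfies

$$h\text{ is strictly decreasing on }[a,b],\qquad h\le h(b)\text{ on }[b,1]. \tag{A.12}$$

Let $\mathcal G$ be the set of smooth $g$ for which $g'$ has compact support in $(h(b),h(a))$. If $\sigma_0=\delta_a$ and $g\in\mathcal G$, then $g'(u)$ vanishes on $[b,1]$. For $|\alpha|\ge1$, the move

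$$(V,\sigma)\longmapsto\big(V+z^\alpha g,\ \sigma-z^\alpha g'(u)\,ds\big) \tag{A.13}$$

therefore takes a probe of level $b$ with $\sigma_0=\delta_a$ to another such probe. By uniqueness in (A.9), it does not change the response for $K$.

**Lemma 7.** *Assume* (A.12)*, and fix $k$ and $n$. Let $\mathcal C$ be a set of probes of level $b$ with $\sigma_0=\delta_a$, such that*

1. *$\mathcal C$ contains the probes reduced at $a$;*
2. *$\mathcal C$ is closed under weak sequential limits of the $\sigma_\alpha$;*
3. *a probe belongs to $\mathcal C$ whenever its image under a move* (A.13) *does.*

*Then $\mathcal C$ contains every probe of level $b$ with $\sigma_0=\delta_a$.*

**Proof.** List the nonzero multi-indices as $\alpha_1,\dots,\alpha_M$, in order of nondecreasing degree. Let $\mathcal D_j$ be the set of probes under consideration for which $\sigma_{\alpha_1},\dots,\sigma_{\alpha_j}$ are carried by $[0,a)$. By 1, $\mathcal D_M\subset\mathcal C$.

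Suppose that $\mathcal D_j\subset\mathcal C$. Take a probe in $\mathcal D_{j-1}$ and put $\alpha=\alpha_j$. Since $h$ is a homeomorphism of $[a,b]$ onto its image, every signed measure on $[a,b]$ is the weak limit of a sequence of measures $g'(h)\mathbb I_{[a,b]}\,ds$ with $g\in\mathcal G$. By 2, we may assume that the restriction of $\sigma_\alpha$ to $[a,b]$ has this form.

The move (A.13) subtracts $g'(h)\,ds$ from $\sigma_\alpha$, and the only other coefficients of $\sigma$ that it changes have higher degree. The new probe therefore lies in $\mathcal D_j$. By 3, the original probe lies in $\mathcal C$. Descending induction gives $\mathcal D_0\subset\mathcal C$. □

**Lemma 8.** *If $S_0=\tilde S_0$ on $\mathcal B$, then $K=\tilde K$.*

**Proof.** Let $a<1$, and suppose that every probe reduced at $a$ satisfies

$$u=\tilde u\ \text{ on }[0,a),\qquad\int g(u)=\int g(\tilde u)\ \text{ for all smooth }g. \tag{A.14}$$

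For $a=0$ this holds by (A.4), (F2) and (F1). We show that (A.10) then holds for all probes of some level $b>a$.

At order zero, (A.14) shows that $h=K_a$ and $\tilde h=\tilde K_a$ agree on $[0,a)$ and are equimeasurable on $[a,1]$. Choose $b$ so that both satisfy (A.12). On $[a,b]$, each then coincides with its decreasing rearrangement on $[a,1]$. Hence $h=\tilde h$ on $[0,b]$.

This proves (A.10) for $\sigma_0=\delta_a$ and $n=0$. Assume it for order $n-1$, and let $\mathcal C$ be the set of probes of order $n$ and level $b$, with $\sigma_0=\delta_a$, that satisfy (A.10). We check the conditions of Lemma 7.

For condition 1, take a probe reduced at $a$ and $g\in\mathcal G$. The difference $g(u)-g(\tilde u)$ vanishes on $[0,a)$ and on $[b,1]$. On $[a,b]$, the induction hypothesis reduces it to

$$g'(h)\sum_{|\alpha|=n}z^\alpha(u_\alpha-\tilde u_\alpha).$$

By (A.14), $\int_a^bg'(h)(u_\alpha-\tilde u_\alpha)\,ds=0$ for all $g\in\mathcal G$. Since $h$ is injective on $[a,b]$, we get $u_\alpha=\tilde u_\alpha$ there.

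Condition 2 follows from (F1).

For condition 3, the induction hypothesis gives $z^\alpha g'(u)=z^\alpha g'(\tilde u)$ through degree $n$ on $[0,b]$, and both sides vanish on $[b,1]$. So the move (A.13) also leaves the response for $\tilde K$ unchanged.

Lemma 7 completes the induction, and (F3) removes the restriction on $\sigma_0$.

Consider the set of $b>0$ such that (A.10) holds for all probes of level $b$. It is nonempty, and by (F1) it contains its supremum $a$. Then (A.14) holds at $a$, so the preceding argument rules out $a<1$. Taking $n=0$ and $\sigma_0=\delta_s$ at level 1 gives $K_s=\tilde K_s$ for every $s$. □

**Lemma 9.** *Let $\phi_1,\dots,\phi_d$ be linearly independent real continuous functions. Put*

$$\Pi(V)=(\ell_{0,V}(\phi_i))_{i\le d}\in\mathbb C^d .$$

*Every nonempty open subset of $\mathcal B$ contains a point at which $D\Pi$ is surjective.*

**Proof.** Suppose not. For any $g_1,\dots,g_d\in\mathcal V$, the holomorphic function $\det[D\Pi_i(V)g_j]$ then vanishes on an open set, and hence on $\mathcal B$. By the chain rule, (F2) and (F1), identity (A.11) holds for the probes reduced at $0$.

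Suppose that it holds for the probes reduced at some $a<1$, and choose $b$ as in (A.12). The identity depends only on the response, so it is unaffected by (A.13). It is preserved under weak limits by (F1). By Lemma 7 and (F3), it holds for all probes of level $b$.

As in Lemma 8, it follows that (A.11) holds for all probes of level 1. But for $n=1$, $V=0$ and $\sigma=\sum_jz_j\phi_j\,ds$, the determinant is the Gram determinant of the $\phi_j$, which is not zero. □

**Proof of Theorem 1.** Sufficiency is clear from Section 2.1. Assume that the occupation laws agree.

We first identify the covariance, for an arbitrary bounded signal $Y$. For real $V\in\mathcal U$, (A.1), Lemma 5 and (A.7) give

$$\log Z_N(V)=N^2S_0(V)+O(N).$$

Hence $S_0=\tilde S_0$ at the real points of $\mathcal U$, and therefore on $\mathcal B$. By Lemma 8, $K=\tilde K$.

Now let $Y=\mu$, and let $V\in\mathcal U$ be real. Then

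$$\int_0^\tau\exp\big\{N^2t\Delta_t(V)+N(\ell_{t,V}-\ell_{0,V})(\mu)\big\}A_N\,dt=e^{o(N)} .$$

For the lower bound, restrict to $t\le N^{-2}$. For the upper bound, split the integral at an arbitrarily small fixed time. Both bounds use (A.7) and the continuity of $t\mapsto\ell_{t,V}(\mu)$. Therefore

$$\log I_N(V,\mu)=N^2S_0(V)+N\ell_{0,V}(\mu)+o(N).$$

In cases (b) and (c), we conclude that $\ell_{0,V}(\mu-\tilde\mu)=0$ for real $V\in\mathcal U$, and hence on $\mathcal B$. Lemma 9 with $d=1$ gives $\mu=\tilde\mu$.

In case (a), we obtain instead

$$\max_{\nu\in\{\mu,\check\mu\}}\ell_{0,V}(\nu)=\max_{\tilde\nu\in\{\tilde\mu,\check{\tilde\mu}\}}\ell_{0,V}(\tilde\nu).$$

The product of the holomorphic functions $V\mapsto\ell_{0,V}(\nu-\tilde\nu)$, over these choices of $\nu$ and $\tilde\nu$, thus vanishes on $\mathcal B$. So one factor vanishes identically. By Lemma 9, the corresponding $\nu$ and $\tilde\nu$ are equal. □

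**Proof of Theorem 2.** Let $\gamma_0,\gamma_-,\gamma_+$ be independent complex variables with independent standard normal real and imaginary parts. For $x\in[-1,1]$, put $y(x)=|x|e^{i|x|}$ and

$$W(x)=\frac{\gamma_0+y(x)\gamma_{\operatorname{sgn}x}}{\sqrt{1+x^2}} .$$

Define $\tilde W$ in the same way, but with $\overline{y(x)}$ in place of $y(x)$ for $x>0$.

Let $t\mapsto(x(t),\theta(t))$ be a Hilbert space-filling curve carrying Lebesgue measure to the uniform law on $[-1,1]\times[0,2\pi]$. Set $e(t)=\operatorname{Re}(e^{i\theta(t)}W(x(t)))$, and define $\tilde e$ similarly. Both processes are continuous, centred and Gaussian, with unit variance.

The measure $\lambda_e$ is the average over $x$ of the arcsine laws on $[-|W(x)|,|W(x)|]$. It is almost surely absolutely continuous, and it depends only on $|W|$. Put $\gamma_+'=\bar\gamma_+\gamma_0/\bar\gamma_0$. Then

$$|\gamma_0+\bar y\gamma_+|=|\gamma_0+y\gamma'_+|,$$

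and $(\gamma_0,\gamma_-,\gamma_+')$ has the law of $(\gamma_0,\gamma_-,\gamma_+)$. So $|W|$ and $|\tilde W|$ have the same law, and the occupation laws agree.

We have $K(s,t)=\langle\Phi(s),\Phi(t)\rangle$ in $\mathbb R^6=\mathbb C^3=E_0\oplus E_-\oplus E_+$, where

$$\Phi=\frac{e^{i\theta}}{\sqrt{1+x^2}}\big(1,\ y\,\mathbb I_{\{x<0\}},\ y\,\mathbb I_{\{x>0\}}\big).$$

The corresponding map $\tilde\Phi$ has $\bar y$ in the last coordinate.

Suppose that $\psi$ and $\tilde\psi$ exist. Then $\int f\,\Phi\circ\psi\mapsto\int f\,\tilde\Phi\circ\tilde\psi$, for real $f\in L^2(T)$, defines an orthogonal map $O$ with $O\Phi\circ\psi=\tilde\Phi\circ\tilde\psi$ almost everywhere. Taking supports shows that $O$ maps the range of $\Phi$ onto that of $\tilde\Phi$.

Each range consists of two connected analytic surfaces, which span $E_0\oplus E_-$ and $E_0\oplus E_+$. By analyticity, $O$ permutes these two spaces. It therefore preserves $E_0$ and permutes $E_-$ and $E_+$. On each plane it has the form $w\mapsto\omega w$ or $w\mapsto\omega\bar w$, with $|\omega|=1$.

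On each surface, the ratio of the $E_\pm$ coordinate to the $E_0$ coordinate has modulus $|x|$ and does not depend on $\theta$. Hence $O$ is complex linear on all three planes or conjugate linear on all three. The ratios on the two image surfaces are then both constant multiples of $y$, or both constant multiples of $\bar y$. For $\tilde\Phi$ they are $y$ and $\bar y$, and $y/\bar y$ is not constant. This is a contradiction. □

**Proof of Theorem 3.** Sufficiency holds because $Y+e$ and $Y^\circ+e$ have the same occupation law. For necessity, the first part of the proof of Theorem 1 gives $K=\tilde K$.

Choose linearly independent Lipschitz functions $\phi_1,\dots,\phi_d$ whose span contains the values of $Y^\circ$ and $\tilde Y^\circ$. Write $\mu_y=\sum_iy_i\phi_i$. Let $\rho$ be the difference of the laws of the two coordinate vectors. It is supported in a cube $[-L,L]^d$, and by (A.1),

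$$\int_{\mathbb R^d} I_N(V,\mu_y)\,\rho(dy)=0,\qquad V\in\mathcal U. \tag{A.15}$$

Suppose that $\rho\ne0$. Use the $\ell^1$ norm on $\mathbb C^d$. The entire function $f(\zeta)=\int_{\mathbb R^d} e^{\zeta\cdot y}\rho(dy)$ is not identically zero, and $|f(\zeta)|\le2e^{L|\zeta|}$.

By Lemma 9 and the inverse function theorem, there are $p_1\in\mathbb C^d$, $\eta\in(0,1)$ and a holomorphic map $p\mapsto V(p)\in\mathcal U$ on $|p-p_1|<2\eta$ such that $\Pi(V(p))=p$.

Because $\rho$ is signed, we must control cancellation in (A.15). We do this at penalized maxima of $|f|$, in the spirit of the Wiman–Valiron method [10] and Ekeland's principle [7].

*Step 1: choice of the points.* Let $M(s)=\max_{|\zeta-Np_1|\le s}|f(\zeta)|$ and $s_N=N(|p_1|+1)$. Then

$$M(s_N)\ge\max_{|\zeta|\le1}|f(\zeta)|>0,\qquad M(2s_N)\le e^{CN}.$$

By the three circles theorem, applied on complex lines, $\log M$ is convex in $\log s$. Hence $M(\eta N/4)\ge e^{-CN}$.

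For $R>L$, let $\zeta_N$ maximize $|f(\zeta)|e^{-R|\zeta-Np_1|}$ on $\mathbb C^d$. The upper and lower bounds for $f$ give

$$(R-L)\,|\zeta_N-Np_1|\le(C+R\eta/4)N,$$

with $C$ independent of $R$ and $N$. Fix $R$ so large that $|\zeta_N-Np_1|\le\eta N$. By maximality, $f(\zeta_N)\ne0$ and

$$|f(\zeta_N+w)|\le|f(\zeta_N)|\,e^{R|w|},\qquad w\in\mathbb C^d. \tag{A.16}$$

Pass to a subsequence along which $\zeta_N/N\to\bar p$, and put $\bar V=V(\bar p)$.

*Step 2: a uniform bound.* Define

$$\Lambda_N(\varphi)=\frac1{f(\zeta_N)}\int_{\mathbb R^d} e^{\zeta_N\cdot y}\varphi(y)\,\rho(dy).$$

Then $\Lambda_N(1)=1$. Cauchy's estimates in (A.16), with radii $\alpha_i/R$, give $|\Lambda_N(y^\alpha)|\le(3R)^{|\alpha|}$. Let $\mathbb D$ be the closed polydisc of radius $6R$ centred at $0$. Summing the power series of $\varphi$, we obtain

$$|\Lambda_N(\varphi)|\le2^d\sup_{\mathbb D}|\varphi| \tag{A.17}$$

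for every $\varphi$ holomorphic near $\mathbb D$.

*Step 3: passage to the limit.* Fix $w\in\mathbb C^d$. For large $N$, put $V_N=V((\zeta_N+w)/N)$. Then $V_N\to\bar V$ and $N\ell_{0,V_N}(\mu_y)=(\zeta_N+w)\cdot y$. By (A.5) and (A.15),

$$\Lambda_N\big(e^{w\cdot y}B_N(y)\big)=0,$$

where

$$B_N(y)=\frac{\int_0^\tau e^{N^2t\Delta_t(V_N)}\,e^{N(\ell_{t,V_N}-\ell_{0,V_N})(\mu_y)}\,A_N(t,V_N,\mu_y)\,dt}{\int_0^\tau e^{N^2t\Delta_t(V_N)}\,dt}.$$

Let $A$ be the limit in Lemma 5 corresponding to $\bar V$. It does not depend on $w$. Substituting $t=s/N^2$ and using (A.7), we get

$$\sup_{\mathbb D}|B_N(y)-A(\mu_y)|\le C\int_0^{\tau N^2}e^{-cs}\sup_{\mathbb D}\Big|e^{N(\ell_{t,V_N}-\ell_{0,V_N})(\mu_y)}A_N(t,V_N,\mu_y)-A(\mu_y)\Big|\,ds .$$

By (A.6), the exponent inside the supremum has modulus at most $Cs/N$. For fixed $s$, Lemma 5 and Vitali's theorem on a larger polydisc show that $A_N\to A$ uniformly on $\mathbb D$. The right side therefore tends to zero by dominated convergence. By (A.17),

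$$\Lambda_N\big(e^{w\cdot y}A(\mu_y)\big)\longrightarrow0\qquad\text{for every }w\in\mathbb C^d .$$

Since $A$ has no zeros, $1/A(\mu_y)$ is entire. It is thus a uniform limit on $\mathbb D$ of finite linear combinations of exponentials. Applying (A.17) once more gives $\Lambda_N(1)\to0$, a contradiction. Hence $\rho=0$. □

**Proof of Theorem 4.** Let $P_j$ be the law in $L^2(T)$ of the quantile function of $\lambda_{X^j}$, that is, of the increasing rearrangement of $X^j$. These laws have finite first moments, and they are distinct by Theorem 1 or Theorem 3.

Lyons [14] proved that separable Hilbert spaces have strong negative type: for laws with finite first moments, $D(P,Q)\ge0$, with equality only if $P=Q$. Hence $D(P_i,P_j)>0$ for $i\neq j$.

Increasing rearrangement is a contraction in $L^2(T)$. The sorted step function of a curve therefore differs in norm from its quantile function by at most

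$$\sup_{|s-t|\le1/q}|X(s)-X(t)|,$$

whose expectation tends to zero.

Empirical laws with a finite first moment converge in the Wasserstein distance $W_1$. So each $\hat P_j$ tends to $P_j$, and $\hat P_0$ tends to the law of the true class, in $W_1$ in probability. Since $D$ is 4-Lipschitz for $W_1$ in each argument, the true class is the unique minimizer with probability tending to one.

If two pairs coincide, the corresponding occupation laws are equal, which proves the last assertion. □

## References

[1] D. Aldous, Brownian excursion conditioned on its local time, Electron. Commun. Probab. 3 (1998) 79–90.

[2] F. Balabdaoui, C.R. Doss, C. Durot, Unlinked monotone regression, J. Mach. Learn. Res. 22 (2021).

[3] S. Basu, Y. Bresler, Uniqueness of tomography with unknown view angles, IEEE Trans. Image Process. 9 (2000) 1094–1106.

[4] S.M. Berman, Local times and sample function properties of stationary Gaussian processes, Trans. Amer. Math. Soc. 137 (1969) 277–299.

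[5] J.R. Berrendero, A. Cuevas, J.L. Torrecilla, On the use of reproducing kernel Hilbert spaces in functional classification, J. Amer. Statist. Assoc. 113 (2018) 1210–1218.

[6] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[8] R.S. Ellis, J.S. Rosen, Laplace's method for Gaussian integrals with an application to statistical mechanics, Ann. Probab. 10 (1982) 47–66.

[9] D. Geman, J. Horowitz, Occupation densities, Ann. Probab. 8 (1980) 1–67.

[10] W.K. Hayman, The local growth of power series: a survey of the Wiman–Valiron method, Canad. Math. Bull. 17 (1974) 317–358.

[11] Y. Kurylev, M. Lassas, G. Uhlmann, Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations, Invent. Math. 212 (2018) 781–857.

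[12] M.A. Lifshits, On the occupation times of Gaussian stationary processes, J. Soviet Math. 24 (1984) 555–568.

[13] P. Llop, L. Forzani, R. Fraiman, On local times, density estimation and supervised classification from functional data, J. Multivariate Anal. 102 (2011) 73–86.

[14] R. Lyons, Distance covariance in metric spaces, Ann. Probab. 41 (2013) 3284–3305.

[15] V.M. Panaretos, On random tomography with unobservable projection angles, Ann. Statist. 37 (2009) 3272–3306.

[16] P. Rigollet, J. Weed, Uncoupled isotonic regression via minimum Wasserstein deconvolution, Inf. Inference 8 (2019) 691–717.

[17] G.J. Székely, M.L. Rizzo, Energy statistics: a class of statistics based on distances, J. Statist. Plann. Inference 143 (2013) 1249–1272.

[18] J. Warren, M. Yor, The Brownian burglar: conditioning Brownian motion by its local time process, in: Séminaire de Probabilités XXXII, Lecture Notes in Math. 1686, Springer, 1998, pp. 328–342.

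[19] S.J. Yakowitz, J.D. Spragins, On the identifiability of finite mixtures, Ann. Math. Statist. 39 (1968) 209–214.
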